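\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CQ}{\mathbb{C}_Q}
\newcommand{\X}{\Sigma^*}
\newcommand{\PO}{\mathcal{B}(X)_+}
\newcommand{\E}{\mathcal{E}}
\newcommand{\noi}{\noindent}

\title{\textbf{
A short proof of the existence of a universal semi-POVM
in an infinite dimensional quantum system
}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quotation}
\noi\textbf{Abstract.}
Tadaki's operator version of Chaitin's halting probability $\Omega$
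rests on his theorem that a universal semi-POVM exists
on every infinite dimensional complex Hilbert space
with an effectively separable computability structure.
This paper gives a short proof of that theorem, with the definitions unchanged.

We round the increments of an approximation to a lower-computable semi-POVM,
given in any computable orthonormal basis,
to positive rational matrices in one fixed basis.
The rounding errors are never corrected, since it is enough that they are summable.
A universal semi-POVM can then be written down
as a sum over one recursively enumerable set.
The proof needs neither the basis independence of lower-computability
nor a test for the monotonicity of approximations.

We also include a direct proof of Tadaki's result that,
in every computable normalized state,
the sum of the elements of a universal semi-POVM
has an $\Omega$ number as its expectation value.
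\end{quotation}

\begin{quotation}
\noi\textbf{Key words:}
algorithmic information theory, universal probability, semi-POVM,
computable analysis, Chaitin's $\Omega$
\end{quotation}

\begin{quotation}
\noi\textbf{MSC (2020)}\; 68Q30, 03D78, 03D32, 81P15
\end{quotation}

\section{Introduction}

Much of algorithmic information theory can be derived from the fact that,
among the semi-measures which can be computed from below,
there is one which is largest up to a constant factor \cite{ZL70}.
Let $\X$ be the set of finite binary strings,
and let $\N^+$ be the set of positive integers.

\begin{definition}
  A function $r\colon\X\to[0,1]$ with $\sum_s r(s)\le 1$ is called
  a lower-computable semi-measure if $r(s)=\lim_n h(n,s)$ for some
  non-negative total recursive $h\colon\N^+\times\X\to\Q$
  which is nondecreasing in $n$.
  A lower-computable semi-measure $m$ is called a universal probability if
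  every lower-computable semi-measure $r$ satisfies $c\,r\le m$ for some $c>0$.
\end{definition}

For a universal probability $m$,
the quantity $-\log_2 m(s)$ is the program-size complexity of $s$
up to an additive constant,
and $\sum_s m(s)$ is a halting probability in the sense of Chaitin \cite{C75}.
Tadaki \cite{T06} carried both notions over to infinite dimensional quantum systems
by replacing $m$ with an operator-valued function,
a \textit{universal semi-POVM}.
The main theorem of \cite{T06}, on which both extensions depend,
is that such a function exists
when the state space has an effectively separable computability structure.
Our purpose is to give a simpler proof of it
(Theorem \ref{main} below).

\subsection{Quantum measurements}

Let $X$ be a complex Hilbert space
whose inner product is linear in the first variable.
We write $I$ for the identity and $\PO$ for the set of bounded positive operators.
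For Hermitian $S$ and $T$, the relation $S\leqslant T$ means $T-S\in\PO$.

\begin{definition}[semi-POVM on $\X$]
  A semi-POVM is a mapping $R\colon\X\to\PO$ for which
  $\sum_s R(s)$ converges strongly and $\sum_s R(s)\leqslant I$.
\end{definition}

Adjoining the element $I-\sum_s R(s)$ turns $R$ into
a positive operator-valued measure (POVM).
When this measurement is made in a state $x$ with $\|x\|=1$,
it returns the string $s$ with probability $\ip{R(s)x}{x}$.

\subsection{Related works}

In finite dimension, $s\mapsto m(s)I$ is already a universal semi-POVM \cite{T03}.
This fails in infinite dimension \cite[Proposition 3.24]{T06},
and the only earlier existence proof known to us is
that of \cite[Theorem 3.21]{T06}.
(We use the numbering of the arXiv version.)

There are two obstacles to copying the classical argument.
First, each lower-computable semi-POVM $R$ is presented by matrices
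in a computable basis of its own.
Second, these matrices increase only up to an error term.
The proof in \cite{T06} proceeds in the following steps.
\begin{enumerate}
  \item An interpolation procedure shows that
    the rate of the error term is immaterial (Proposition 3.14).
  \item This and estimates in the Hilbert-Schmidt norm show that
    lower-computability does not depend on the basis (Proposition 3.16).
  \item A monotone approximation is built for
    $\frac12R(s)+2^{-s-1}I$ (Lemma 3.22).
  \item These approximations are listed by a simulation which stores
    current values and tests monotonicity and boundedness (Lemma 3.23).
  \item The limits are mixed, and an interchange of strong limits is justified.
\end{enumerate}
We replace the first three steps by one rounding argument, Lemma \ref{rounding}.
Its output is a series of positive terms,
so the last two steps reduce to the single formula \eqref{formula}.

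Several ingredients are borrowed.
Cutting off all programs and mixing them with weights $2^{-k}$
is the classical method of \cite{ZL70}.
The added term $2^{-s}I$, the shift of index from $n$ to $n+s$,
and the restriction of the error term to a finite block
are taken from \cite[Lemmas 3.15 and 3.22]{T06}.
G\'acs \cite[Theorem 2]{G01} decomposed an approximation into its increments
in his work on semi-density matrices in finite dimension.
Infinite dimensional versions of his theory,
where the trace is bounded rather than the operator norm,
are discussed in \cite{Tak14,BKS17}.
In particular, Takisaka \cite{Tak14} obtained a universal semi-density operator
under an additional hypothesis, by an argument parallel to steps (iii)--(v).
He suggested that one should look for a positively approximated operator
which merely dominates the given one.
Our proof follows this point of view for semi-POVMs.

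\subsection{Organization of the paper}

Section \ref{preliminaries} fixes the setting and recalls three standard facts.
Section \ref{existence} contains the proof of the existence theorem.
In Section \ref{omega} we derive the relation to Chaitin's $\Omega$,
and in Section \ref{discussion} we comment on the method.

\section{Preliminaries}
\label{preliminaries}

\subsection{Notation}

We identify $\X$ with $\N^+$ in the length-lexicographic order,
so that $\sum_s 2^{-s}=1$.
The length of a string $p$ is $\abs{p}$, and $\CQ=\Q+i\Q$.

A \textit{computability structure} on $X$,
in the sense of Pour-El and Richards \cite{PR89},
is a nonempty class of sequences in $X$, called the \textit{computable} sequences.
This class is closed under effective finite linear combinations and effective limits,
and the norms of a computable sequence form a computable sequence of real numbers.
A point is computable if the corresponding constant sequence is.
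The structure is \textit{effectively separable} if
some computable sequence has dense linear span.
In that case $X$ has a computable orthonormal basis \cite{PR89}.

As in \cite{T06}, from now on $X$ is infinite dimensional and carries
an effectively separable computability structure.
We fix a computable orthonormal basis $\{e_i\}$,
and write $P_t$ for the orthogonal projection onto the span of $e_1,\dots,e_t$.
A \textit{rational vector} is a finite $\CQ$-linear combination of the $e_i$.

A bounded operator $T$ is \textit{$N$-square rational}
on an orthonormal basis $\{b_i\}$
if all $\ip{Tb_i}{b_j}$ lie in $\CQ$ and vanish when $\max\{i,j\}>N$.
Let $\E$ be the set of positive operators which are
$N$-square rational on the fixed basis $\{e_i\}$ for some $N$.
In computations, an element of $\E$ is represented by a finite matrix.

\subsection{Three standard facts}

\noi\textbf{(A) Positive series.}
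Let $\{T_a\}$ be a countable family in $\PO$,
and suppose that there is a constant $K$ with
$\sum_a\ip{T_ax}{x}\le K$ for all unit vectors $x$.
Then $\sum_aT_a$ converges strongly, in any order, to the positive operator
whose quadratic form is $\sum_a\ip{T_ax}{x}$.
This is the convergence theorem for bounded monotone sequences
of Hermitian operators \cite[Section 104]{RS90}.
Such series can therefore be regrouped and compared
just like series of non-negative numbers.

\medskip
\noi\textbf{(B) Rational matrices.}
A Hermitian matrix is positive semi-definite exactly when
its principal minors are non-negative.
Hence we can decide whether a finite matrix over $\CQ$ represents an $A\in\E$,
and whether $A\leqslant 3I$.
In particular, by treating all other outputs as undefined,
we obtain an effective enumeration $\varphi_1,\varphi_2,\dotsc$ of
the partial recursive functions from $\N^+\times\X$ to $\E$.

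\medskip
\noi\textbf{(C) Rational vectors.}
Let $\{b_i\}$ be a computable sequence.
Given $i$ and a rational $\delta>0$,
we can find a rational vector $v$ with $\|v-b_i\|<\delta$.
Indeed, such a $v$ exists, and $\|v-b_i\|$ is computable uniformly in $v$ and $i$
by the axioms on linear combinations and norms,
so a parallel search over all $v$ succeeds.

\section{Existence of a universal semi-POVM}
\label{existence}

The following two definitions are those of
\cite[Definitions 3.13, 3.17, and 3.20]{T06}.
Note that the basis $\{b_i\}$ may depend on $R$.

\begin{definition}[lower-computable semi-POVM]\label{lc}
  A semi-POVM $R$ is called lower-computable if there are
  a computable orthonormal basis $\{b_i\}$,
  a mapping $f\colon\N^+\times\X\to\PO$, and
  a total recursive $g\colon\N^+\times\X\to\N^+$ such that, for all $n$ and $s$,
  \begin{enumerate}
    \item $R(s)$ is the strong limit of $f(1,s),f(2,s),\dotsc$,
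    \item $f(n,s)-2^{-n}I\leqslant f(n+1,s)-2^{-(n+1)}I$,
    \item $f(n,s)$ is $g(n,s)$-square rational on $\{b_i\}$, and
    \item $\ip{f(n,s)b_i}{b_j}$ is a total recursive function of $(n,s,i,j)$.
  \end{enumerate}
\end{definition}

\begin{definition}[universal semi-POVM]
  A lower-computable semi-POVM $M$ is called universal if
  every lower-computable semi-POVM $R$ admits a constant $c>0$ with
  $c\,R(s)\leqslant M(s)$ for all $s\in\X$.
\end{definition}

\begin{theorem}[Tadaki \cite{T06}]\label{main}
  Let $X$ be an infinite dimensional complex Hilbert space with
  an effectively separable computability structure.
  Then $X$ admits a universal semi-POVM.
\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{rounding}
  For every lower-computable semi-POVM $R$ there is a total recursive function
  $A\colon\N^+\times\X\to\E$ such that, for all $s\in\X$,
  \begin{equation}\label{sandwich}
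    R(s)-2^{1-s}I\;\leqslant\;\sum_{n=1}^\infty A(n,s)\;\leqslant\;R(s)+2^{1-s}I,
  \end{equation}
  the series being strongly convergent.
\end{lemma}

\begin{proof}
  Take $\{b_i\}$, $f$, and $g$ as in Definition \ref{lc}.
  Given $s$, put $F_0=0$ and $F_n=f(n+s,s)$ for $n\ge1$.
  Given also $n\ge 1$, put $\varepsilon=2^{-n-s}$ and
  \begin{equation*}
    C=F_n-F_{n-1}+\varepsilon I.
  \end{equation*}
  Then $C$ is positive.
  This is the condition (ii) if $n\ge2$, and follows from $F_1\geqslant0$ if $n=1$.
  Compute an $N$ for which $F_n$ and $F_{n-1}$ are both
  $N$-square rational on $\{b_i\}$,
  and compute $c_{ij}=\ip{Cb_i}{b_j}\in\CQ$ for $i,j\le N$.

  For any tuple $v=(v_1,\dots,v_N)$ of vectors, define an operator $T_v$ by
  \begin{equation*}
    T_vx=\sum_{i,j=1}^N c_{ij}\ip{x}{v_i}v_j .
  \end{equation*}
  It is positive whatever $v$ is,
  because $\ip{T_vx}{x}=\ip{Cy}{y}$ for $y=\sum_{i=1}^N\ip{x}{v_i}b_i$.
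  For $b=(b_1,\dots,b_N)$ we have $T_b=F_n-F_{n-1}+\varepsilon Q$,
  where $Q$ is the orthogonal projection onto the span of $b_1,\dots,b_N$.

  Compute a rational $\delta\in(0,1]$ with
  $3\delta\sum_{i,j}\abs{c_{ij}}<\varepsilon$.
  By (C), find rational vectors $v_i$ with $\|v_i-b_i\|<\delta$,
  and set $A(n,s)=T_v$.
  This operator is in $\E$, and its matrix is computed from $n$ and $s$.
  Since $\|\ip{x}{v_i}v_j-\ip{x}{b_i}b_j\|\le3\delta\|x\|$,
  we have $\|T_v-T_b\|\le\varepsilon$, and hence
  \begin{equation*}
    \|A(n,s)-(F_n-F_{n-1})\|\le2\varepsilon=2^{1-n-s}.
  \end{equation*}
  Summing over $n$ gives $\|\sum_{n=1}^LA(n,s)-F_L\|\le2^{1-s}$ for every $L$.
  For each unit vector $x$ we have $\ip{F_Lx}{x}\to\ip{R(s)x}{x}$,
  so $\sum_{n=1}^\infty\ip{A(n,s)x}{x}$ lies within $2^{1-s}$ of $\ip{R(s)x}{x}$.
  By (A), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
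  Let $W$ be the set of triples $(k,n,s)$ such that, for some $t\ge\max\{n,s\}$,
  the function $\varphi_k$ is defined on the whole square $\{1,\dots,t\}^2$
  and its values there have sum $\leqslant3I$.
  By (B), $W$ is recursively enumerable.
  We claim that
  \begin{equation}\label{formula}
    M(s)=\frac14\Bigl(2^{-s}I+
    \sum_{k,n\,:\,(k,n,s)\in W}2^{-k}\varphi_k(n,s)\Bigr)
  \end{equation}
  defines a universal semi-POVM.

  \textit{$M$ is a semi-POVM.}
  Fix $k$.
  Any finitely many pairs $(n,s)$ with $(k,n,s)\in W$ lie in
  the largest of their witnessing squares.
  Hence the sum of $\varphi_k(n,s)$ over all such pairs is $\leqslant3I$.
  By (A), the series \eqref{formula} and $\sum_sM(s)$ converge strongly, and
  $\sum_sM(s)\leqslant\frac14(1+3\sum_k2^{-k})I=I$.

  \textit{$M$ is lower-computable.}
  Define $f(t,s)$ by the right-hand side of \eqref{formula},
  with $I$ replaced by $P_t$,
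  and with $W$ replaced by the finite part of it enumerated in $t$ steps.
  Then $f$ is a total recursive function into $\E$.
  It is nondecreasing in $t$, and $f(t,s)$ converges strongly to $M(s)$ by (A).
  Thus Definition \ref{lc} holds with the basis $\{e_i\}$,
  where $g(t,s)$ is the size of the computed matrix.

  \textit{$M$ is universal.}
  Let $R$ be a lower-computable semi-POVM,
  and let $A=\varphi_k$ be the function given by Lemma \ref{rounding}.
  The right inequality of \eqref{sandwich} gives
  $\sum_{n,s}A(n,s)\leqslant I+2I$,
  so $(k,n,s)\in W$ for all $n$ and $s$.
  Since $k\ge1$, the left inequality of \eqref{sandwich} now gives
  \begin{equation*}
    2^{k+2}M(s)\;\geqslant\;2^{k-s}I+\sum_{n=1}^\infty A(n,s)\;\geqslant\;R(s)
  \end{equation*}
  for all $s\in\X$.
\end{proof}

\section{Relation to Chaitin's $\Omega$}
\label{omega}

For a universal semi-POVM $M$,
Tadaki's extension of $\Omega$ is the operator $\hat{\Omega}_M=\sum_sM(s)$.
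For completeness we prove the result which justifies this name.
Nothing in this section is needed for Theorem \ref{main}.

A \textit{computer} is a partial recursive function $V\colon\X\to\X$
with prefix-free domain,
and $\Omega_V$ is the sum of $2^{-\abs{p}}$ over this domain.
We call $V$ \textit{optimal} if for every computer $V'$ there is a constant $d$
such that each value $V'(p)$ equals $V(q)$ for some $q$ with $\abs{q}\le\abs{p}+d$.
We use the following results of \cite{C75}.
Optimal computers exist, and $\Omega_V$ is random for every optimal $V$.
Moreover, for every recursively enumerated list of pairs
$(t_j,l_j)\in\X\times\N^+$ with $\sum_j2^{-l_j}\le1$,
there is a computer $V$ whose domain consists of distinct strings $q_j$
with $\abs{q_j}=l_j$ and $V(q_j)=t_j$ (the Kraft-Chaitin theorem).

\begin{theorem}[{Tadaki \cite[Theorems 4.2 and 4.4]{T06}}]
  Let $M$ be a universal semi-POVM, and let $x\in X$ be a computable unit vector.
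  Then
  \begin{enumerate}
    \item $m(s)=\ip{M(s)x}{x}$ is a universal probability, and
    \item $\langle\hat{\Omega}_Mx,x\rangle=\Omega_V$ for some optimal computer $V$;
      in particular, this number is random.
  \end{enumerate}
\end{theorem}

The argument for (i) is that of \cite{T06}.
For (ii) we apply directly a padding construction in the manner of
Calude, Hertling, Khoussainov, and Wang \cite{CHKW01},
instead of quoting their characterization of $\Omega$ numbers.

\begin{proof}
  (i) Take $\{b_i\}$ and $f$ for $M$ as in Definition \ref{lc}.
  The sequence $\{\ip{x}{b_i}\}$ is computable by the polarization identity.
  Hence the real numbers $\ip{f(n,s)x}{x}-2^{-n}$ are uniformly computable,
  and they increase to $m(s)$.
  Since $m\ge0$ and $\sum_sm(s)\le1$, it follows that
  $m$ is a lower-computable semi-measure.
  Let $r$ be any lower-computable semi-measure, with approximation $h$.
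  The operators $h(n,s)P_n$ show that
  $s\mapsto r(s)I$ is a lower-computable semi-POVM.
  Thus there is a $c>0$ with $c\,r(s)I\leqslant M(s)$ for all $s$,
  and so $c\,r\le m$.

  (ii) Let $p_1,p_2,\dotsc$ be a recursive enumeration, without repetition,
  of the domain of an optimal computer $U$.
  Applying (i) to $r(s)=2^{-\abs{p_s}}$,
  we get $d\in\N^+$ such that all terms of
  \begin{equation*}
    \beta=\sum_s\bigl(m(s)-2^{-\abs{p_s}-d}\bigr)
  \end{equation*}
  are non-negative.
  These terms are uniformly computable from below, and $\beta<1$.
  Hence $\beta$ is the limit of a nondecreasing recursive sequence of
  dyadic rationals starting at $0$.
  Expanding its increments in base two,
  we write $\beta=\sum_j2^{-l_j}$
  for a recursively enumerated list of positive integers $l_j$.
  Apply the Kraft-Chaitin theorem to the pairs $(U(p_s),\abs{p_s}+d)$
  together with the pairs $(\lambda,l_j)$, where $\lambda$ is the empty string.
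  Their total weight is $\sum_sm(s)\le1$.
  The resulting computer $V$ is optimal because of the pairs of the first kind,
  and $\Omega_V=\sum_sm(s)=\langle\hat{\Omega}_Mx,x\rangle$.
\end{proof}

\section{Discussion}
\label{discussion}

The saving comes from the choice of what to round.
If the approximations $f(n,s)$ themselves are moved to another basis,
their order relations are disturbed and must be restored.
If their increments are moved, only positivity has to be kept,
and substituting arbitrary vectors for the basis vectors keeps it automatically.

The price is that the sum in \eqref{sandwich} need not equal $R(s)$.
Some error is unavoidable,
since there is a computable projection of rank one
with no nonzero element of $\E$ below it \cite[Example 3.12]{T06}.
It does no harm, because the term $2^{-s}I$ in \eqref{formula} absorbs
both the error term of Definition \ref{lc} and the change of basis.

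Accordingly, we have not reproved that lower-computability is
independent of the basis \cite[Proposition 3.16]{T06}.
That fact has its own interest, but the existence theorem does not require it:
the semi-POVM \eqref{formula}, built on any one computable orthonormal basis,
dominates the lower-computable semi-POVMs presented on all of them.

\end{document}
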